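# The Price of Properness in Resilient Distributed Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose that a labelled sample in $\mathbb R^d$ is split among several parties, and that the best halfspace misclassifies $\mathit{OPT}$ examples. When $\mathit{OPT}$ is small, resilient boosting finds an equally accurate classifier with little communication. We determine the cost of requiring the output to be a halfspace. For every fixed $\alpha>1$, finding a halfspace with at most $\alpha\cdot\mathit{OPT}$ errors takes $\left(\frac{\alpha}{\alpha-1}\right)^{d\pm o(d)}$ bits, up to a factor polynomial in the number of parties and polylogarithmic in the domain and sample sizes. Polynomial communication becomes possible only at $\alpha=\Theta(d/\log d)$. In fixed dimension $d\ge2$, we also show that the cost of finding an optimal halfspace grows like $\mathit{OPT}^{d-1}$.

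## 1 Introduction

A hypothesis class is often chosen because its members are useful objects. A halfspace can be inspected coordinate by coordinate, and in linear programming it is the solution being sought. A learner that returns a member of the class is called *proper*. When the data is spread among several parties, it is natural to ask how much communication properness costs.

Without noise, it costs at most a polynomial factor for halfspaces. Let $k$ players hold $m$ examples in total, taken from a known domain of $n$ points in $\mathbb R^d$. If a consistent halfspace exists, they can find one using $\mathrm{poly}(d,k,\log n)$ bits (Kane et al., 2019; Braverman et al., 2019; Vempala et al., 2020).

Without properness, a small amount of noise is also cheap. Filmus, Mehalel and Moran (2022) showed that if the best hypothesis makes $\mathit{OPT}$ errors, then a classifier with at most $\mathit{OPT}$ errors can be found using $(\mathit{OPT}+1)\cdot\mathrm{poly}(d,k,\log n,\log m)$ bits. Their protocol discards small non-realizable subsamples, boosts on the remainder, and patches the result. They point out that some classes force an improper output even when $\mathit{OPT}=0$.

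That obstruction does not apply to halfspaces. This work asks whether a class that admits both a proper protocol and a resilient protocol admits one protocol with both properties.

**Main result.** For $\alpha>1$, write
$$\beta=\frac{\alpha}{\alpha-1}.$$
Theorems 2.2 and 2.3 show that finding a halfspace with at most $\alpha\cdot\mathit{OPT}$ errors costs essentially $\beta^d$ bits. For example, with two players, $\mathit{OPT}=O(d^2)$ and $\log n,\log m=O(d\log d)$, an arbitrary classifier with $\mathit{OPT}$ errors costs $\mathrm{poly}(d)$ bits. A halfspace with $2\cdot\mathit{OPT}$ errors costs $2^{d\pm o(d)}$ bits.

If the class is held fixed, the answer becomes positive, and the price appears in the dependence on $\mathit{OPT}$. Theorem 2.5 shows that the exponent of $\mathit{OPT}$ for halfspaces is exactly $d-1$.

**Matching $\mathit{OPT}$ versus knowing $\mathit{OPT}$.** The protocol of Filmus et al. competes with $\mathit{OPT}$ without computing it. Our lower bounds also apply to estimating this number. Thus the parties can efficiently do as well as the best halfspace, although estimating its error within any constant factor requires communication exponential in $d$.

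**Paper organization.** Section 2 presents the model, the results and earlier work, and Section 3 collects the tools we use. Sections 4 and 5 prove the two sides of the main result. Section 6 treats exact minimization, and Section 7 lists open questions.

## 2 Model and results

### 2.1 Model

We work in the model of Filmus et al. There are $k\ge2$ players, each connected to a center that has no input. Everyone knows a class $\mathcal H$ and a domain $U$ of size $n\ge2$. A sample $S$ is a multiset of examples from $U\times\{\pm1\}$, divided adversarially among the players. Its size is at most a known number $m\ge2$. Examples are always counted with multiplicity. Let
$$E_S(h)=\sum_{(x,y)\in S}1[h(x)\ne y],\qquad \mathit{OPT}=\min_{h\in\mathcal H}E_S(h).$$
Unless stated otherwise, $\mathcal H$ is the class of affine halfspaces in $\mathbb R^d$.

**Definition 2.1.** A protocol is an *$\alpha$-approximate proper learner* if, on every input, with probability at least $2/3$ all parties output the same $h\in\mathcal H$ and $E_S(h)\le\alpha\cdot\mathit{OPT}$. It is *exact* if $\alpha=1$. Its cost is the worst-case number of transmitted bits.

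Two conventions accompany this definition.

1. **Promises.** Under the promise $\mathit{OPT}\le T$, correctness and cost are measured only on samples that satisfy the promise.
2. **Resources.** The protocol may depend on $U$ and may use private coins. Local computation is free.

### 2.2 Results

**Theorem 2.2 (Positive Result).** For every $\alpha>1$ and every finite $U\subset\mathbb R^d$, there is an $\alpha$-approximate proper learner of cost
$$O\!\left(\beta^{d+1}\cdot kd^2\log m\,(d^3\log^3n+\log m)\right).$$
It needs no promise on $\mathit{OPT}$.

The base $\beta$ cannot be improved, even for two players and little noise.

**Theorem 2.3 (Negative Result).** There is an absolute constant $C$ such that the following holds for $d\ge2$ and $1<\alpha\le d/(C^2\ln d)$. There are a domain $U\subset\mathbb R^d$ and a sample size $m$, with $\log n,\log m=O(d\log(d\beta))$, for which every $\alpha$-approximate proper learner has cost at least
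$$\beta^{\,d-C\sqrt{\alpha d\ln d}}.$$
This holds for $k=2$ and under the promise $\mathit{OPT}\le t:=\lceil2d^2\beta\rceil$. The same bound holds for distinguishing $\mathit{OPT}\le t$ from $\mathit{OPT}>\alpha t$.

Since $1/\alpha\le\ln\beta\le1/(\alpha-1)$, the two theorems locate the threshold for efficient communication. For the negative direction one may assume $\alpha\ge2$.

**Corollary 2.4.** As $d\to\infty$, an $\alpha$-approximate proper learner of cost $\mathrm{poly}(d,k,\log n,\log m)$ exists if $\alpha=\Omega(d/\log d)$, and does not exist if $\alpha=o(d/\log d)$.

We next fix the dimension and let the noise grow.

**Theorem 2.5 (Exact Learning).** Let $d\ge2$.

1. There is a deterministic exact proper learner, oblivious to $\mathit{OPT}$, that transmits $O_d(k\tau^{d-1}\log^4(n\tau))$ bits, where $\tau=\mathit{OPT}+1$.
2. Let $T\ge1$, and suppose that $N=\binom{T+d-1}{d-1}$ exceeds an absolute constant. For some domain and sample size with $n,m\le\mathrm{poly}(N,k)$, every exact proper learner under the promise $\mathit{OPT}\le T$ has cost $\Omega(kN/\log N)$.

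So the cost is $k\cdot\mathit{OPT}^{d-1}$ up to logarithmic factors. In the plane, the linear dependence on $\mathit{OPT}$ of resilient boosting can be achieved properly. In dimension three and above it cannot.

The same protocol applies to other classes. The *coVC dimension* of $\mathcal H$ is the least $\kappa$ such that every non-realizable sample has a non-realizable subsample of size at most $\kappa$ (Kane et al., 2019).

**Proposition 2.6.** Every fixed class with finite VC and coVC dimensions has a deterministic exact proper learner that transmits $k\cdot\mathrm{poly}(\mathit{OPT}+1,\log n)$ bits. The degree of the polynomial depends on the class.

### 2.3 Related Work

Distributed boosting was developed by Balcan et al. (2012) and Daumé et al. (2012). Balcan et al. and Chen et al. (2016) obtain constant-factor approximations under noise, with improper outputs. Kane et al. (2019) relate efficient proper learning without noise to the VC and coVC dimensions. Their proper agnostic protocol has cost polynomial in the inverse of the additive error rate, so a multiplicative guarantee makes its cost polynomial in $m/\mathit{OPT}$.

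The agnostic lower bounds of Kane et al. and Filmus et al. apply to improper learners and are at most linear in $\mathit{OPT}$. We are not aware of an earlier communication lower bound for approximate proper learning of halfspaces that is superpolynomial in $d$ while $\mathit{OPT}$ is polynomial in $d$. Computational hardness of approximation is classical (Arora et al., 1997), and we borrow from that literature the device of enforcing a constraint by repeating it. The closest precedent in spirit is Nisan's (2002) exponential communication bound for approximate set cover.

Our positive result follows the idea of Kearns and Li (1993) of drawing subsamples until one avoids the noise. The sharp base comes from a finite-population form of the tail bound of Campi and Garatti (2008). We prove it by the basis-counting method of Clarkson (1993) and Gärtner and Welzl (2001). The code in our negative result was suggested by the additive exponential noise channel (Verdú, 1996), whose capacity is $\ln\beta$ when the mean output is $\alpha$ times the mean input.

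For exact minimization, the centralized method of Matoušek (1995) enumerates $\mathit{OPT}^{d+O(1)}$ bases. Our protocol instead applies greedy multicover (Dobson, 1982) to subsamples that certify a lower bound on $\mathit{OPT}$. Such certificates were studied by Montejano and Oliveros (2011) and Blum et al. (2025). We prove the estimate that we need in Lemma 6.1.

## 3 Preliminaries

Throughout, $r=d+1$ and $\mathbb N=\{0,1,\dots\}$. For $e\in\mathbb N^M$ we write $|e|=\sum_ie_i$. Vectors are compared coordinatewise.

**Examples as inequalities.** Identify $(x,y)$ with the vector $a=y\,(x,1)\in\mathbb R^r$, and with the strict inequality $\langle a,w\rangle>0$ in the unknown $w$. Call $w$ *generic* if none of the relevant inner products vanishes. On a finite domain, every halfspace is represented by a generic $w$, and its errors are the inequalities that $w$ violates. Any $w$ can be perturbed to a generic one without losing a satisfied inequality.

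Conversely, any finite set of nonzero vectors in $\mathbb R^r$ takes this form after a rotation and positive rescalings. We may therefore describe samples as systems of strict homogeneous inequalities.

**The minimum-norm solution.** For a realizable sample $R$, let $w(R)$ be the unique point of minimum Euclidean norm in
$$\{w:\langle a,w\rangle\ge1\text{ for all }a\in R\}.$$
We use the standard optimality condition, which also holds for other right-hand sides: a feasible point has minimum norm if and only if it is a nonnegative combination of the vectors whose constraints are tight at it. By Carathéodory's theorem, $w(R)=w(R')$ for some $R'\subseteq R$ with $|R'|\le r$. By Helly's theorem, a non-realizable sample has a non-realizable subsample of size at most $r+1$.

**Communication complexity.** In *set disjointness*, player $i$ holds $X_i\subseteq[N]$, and the goal is to decide whether $\bigcap_iX_i$ is empty.

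**Theorem 3.1.** With error probability $1/3$, set disjointness requires $\Omega(N)$ bits for two players (Kalyanasundaram and Schnitger, 1992; Razborov, 1992). In the model with a center, it requires $\Omega(kN)$ bits when $k=\Omega(\log N)$ (Braverman et al., 2013).

## 4 A proper resilient protocol

We prove Theorem 2.2 using the protocol ProperlyClassify of Figure 2. It solves the noiseless problem on many random subsamples. The noiseless problem is handled by the protocol Cover of Figure 1, which we state abstractly so that it can be reused in Section 6.

> **Figure 1. Cover: searching for a candidate with fewer than $\tau$ errors**
>
> **Setting:** Everyone knows a finite set $\mathcal Z$ of examples, a finite set $W$ of candidates, a relation "$w$ errs on $z$", and integers $\tau,N\ge1$.
>
> **Input:** A distributed multiset $S$ over $\mathcal Z$.
>
> **Output:** A candidate $w$ with $E_S(w)<\tau$, or "none".
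>
> Start with an empty multiset $P$ of published examples, and repeat:
>
> 1. Let $V=\{w\in W:E_P(w)<\tau\}$ and $\Phi=\sum_{w\in V}(\tau-E_P(w))$. If $\Phi=0$, output "none".
> 2. Call $z\in\mathcal Z$ *heavy* if at least $\Phi/N$ members of $V$ err on it, and *light* otherwise.
> 3. If some player has an unpublished copy of a heavy example, the first such player publishes one copy through the center, and it is added to $P$.
> 4. Otherwise, output the first $w\in V$ that errs on no light example of $\mathcal Z$.

> **Figure 2. ProperlyClassify: an $\alpha$-approximate proper learner**
>
> **Input:** A distributed sample $S$ over $U\subset\mathbb R^d$.
>
> **Output:** A halfspace.
>
> 1. Start a list containing one fixed halfspace.
> 2. For $j=0,\dots,\lceil r\ln m\rceil$, set $p=(1-1/r)^j$ and perform $\lceil32r\beta^r\rceil$ independent trials:
>    - The players retain each example independently with probability $p$. Let $R$ be the retained sample.
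>    - If $R$ is realizable, they compute $w(R)$ and add the corresponding halfspace to the list.
> 3. The players report their error counts for each listed halfspace, and the center announces one with the fewest total errors.

Call a multiset *$\tau$-hard* if every candidate makes at least $\tau$ errors on it.

**Lemma 4.1.** Suppose that every $\tau$-hard multiset over $\mathcal Z$ has a $\tau$-hard submultiset of size at most $N$. Then Cover finds a candidate with $E_S(w)<\tau$, or correctly reports that none exists, using $O(kN\log(2\tau|W|)\log(2|\mathcal Z|))$ bits.

*Proof.* If $\Phi=0$, then $P$ is $\tau$-hard, and so is $S$.

We claim that the candidate sought in step 4 exists. Otherwise, adding $\tau$ copies of each light example to $P$ gives a $\tau$-hard multiset. By assumption, there is then a multiset $P'$ of at most $N$ light examples such that $E_P(w)+E_{P'}(w)\ge\tau$ for all $w$. Since $\Phi>0$, summing over $V$ gives the contradiction
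$$\Phi\le\sum_{z\in P'}|\{w\in V:w\text{ errs on }z\}|<N\cdot\frac\Phi N.$$
At step 4 all unpublished examples are light, so the output satisfies $E_S(w)=E_P(w)<\tau$.

The integer $\Phi$ starts at $\tau|W|$, and each publication decreases it by at least $\Phi/N$. Hence there are $O(N\log(2\tau|W|))$ iterations, each costing $O(k\log(2|\mathcal Z|))$ bits. ∎

**Lemma 4.2.** Given a distributed sample $R$, the parties can deterministically compute $w(R)$, or detect that $R$ is not realizable, using $O(kr^3\log^3n)$ bits.

*Proof.* Let $W$ be the set of all possible values of $w(\cdot)$ over the domain. Then $|W|\le(2n+1)^r$. Say that $w$ errs on $a$ if $\langle a,w\rangle<1$, and let $W_\nu=\{w\in W:\|w\|\le\nu\}$.

A multiset that is $1$-hard for $W_\nu$ is either non-realizable or has a minimum-norm solution of norm greater than $\nu$. In both cases, at most $r+1$ of its examples witness this. So Lemma 4.1 applies with $\tau=1$ and $N=r+1$.

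Use binary search over the norms of the members of $W$ to find the least $\nu$ for which Cover returns a candidate. By uniqueness, that candidate is $w(R)$. If there is no such $\nu$, then $R$ is not realizable. There are $O(r\log n)$ calls, each of cost $O(kr^2\log^2n)$. ∎

The next lemma bounds from below the probability that a subsample yields an accurate solution. We will use it in a range where this probability can be exponentially small.

**Lemma 4.3.** Let $G=(a_1,\dots,a_g)$ be realizable, and let $R\subseteq[g]$ contain each index independently with probability $p\in(0,1)$. For every $K\in\mathbb N$,
$$\Pr\Big[\,|\{i:\langle a_i,w(R)\rangle\le0\}|\le K\,\Big]\ge\binom{K+r}{r}p^r(1-p)^K.$$

*Proof.* We first remove degeneracies. For $b\in[1,1+\delta]^g$, let $w_b(R)$ be the minimum-norm solution of $\langle a_i,w\rangle\ge b_i$, $i\in R$. The point $w_b(R)$ is feasible for the original system, and $(1+\delta)w(R)$ is feasible for the new one. Hence
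$$\|w_b(R)-w(R)\|^2\le\|w_b(R)\|^2-\|w(R)\|^2\le(2\delta+\delta^2)\|w(R)\|^2.$$
Choose $\delta>0$ so small that, for all $R$ and $i$, the inequality $\langle a_i,w(R)\rangle\le0$ implies $\langle a_i,w_b(R)\rangle<b_i$. Then choose $b$ so that no linearly dependent family of the $a_i$ can be simultaneously tight. This excludes only finitely many hyperplanes of vectors $b$.

Let $u$ be a possible value of $w_b(R)$. The vectors of $G$ that are tight at $u$ are linearly independent, so $u$ is a nonnegative combination of them in a unique way. Let $I(u)$ be the support of this combination, so that $|I(u)|\le r$, and let $V(u)=\{i:\langle a_i,u\rangle<b_i\}$. By the optimality condition,
$$w_b(R)=u\iff I(u)\subseteq R\ \text{ and }\ R\cap V(u)=\emptyset.$$
These events partition the probability space. Writing $\xi=1-p$ and dividing by $p^r$, we obtain, for all $\xi\in(0,1)$,
$$\sum_u\frac{\xi^{|V(u)|}}{(1-\xi)^{r-|I(u)|}}=\frac1{(1-\xi)^r}=\sum_{j\ge0}\binom{j+r-1}{r-1}\xi^j.$$
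Each summand on the left is a power series with nonnegative coefficients. Those with $|V(u)|>K$ contribute nothing to the powers $\xi^j$ with $j\le K$. Therefore
$$\Pr\big[|V(w_b(R))|\le K\big]\ge p^r\sum_{j=0}^K\binom{j+r-1}{r-1}\xi^j\ge\binom{K+r}{r}p^r\xi^K.$$
The lemma follows from the choice of $\delta$. ∎

*Proof of Theorem 2.2.*

**Correctness.** Let $t=\mathit{OPT}$, $L=\lfloor\alpha t\rfloor$ and $K=L-t$. If $t=0$, the trials with $p=1$ succeed. If $L\ge m$, every halfspace is acceptable. So assume $t\ge1$ and $L<m$.

Let $G$ consist of the examples that a fixed optimal halfspace classifies correctly. A trial produces a halfspace with at most $L$ errors whenever $R$ avoids the other $t$ examples and $w(R)$ errs on at most $K$ members of $G$. By Lemma 4.3, this has probability at least
$$\binom{K+r}{r}p^r(1-p)^L=\prod_{i=1}^r\frac{K+i}{L+i}\cdot\binom{L+r}{r}p^r(1-p)^L.\tag{1}$$
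Since $K+i>(\alpha-1)t$ and $L+i=K+i+t$, each fraction in the product exceeds $1/\beta$.

Let $p_*=r/(L+r)\in[1/m,1)$. The distribution $\mathrm{Bin}(L+r,p_*)$ has mean and mode $r$. By Markov's inequality, at least half of its mass lies on $\{0,\dots,2r-1\}$, so
$$\binom{L+r}{r}p_*^r(1-p_*)^L\ge\frac1{4r}.$$
The protocol tries some $p\in[(1-1/r)p_*,p_*]$. For this value, $p^r\ge p_*^r/4$ and $1-p\ge1-p_*$, so (1) is at least $\beta^{-r}/(16r)$. The probability that all trials with this $p$ fail is at most $e^{-2}<1/3$.

**Communication.** There are $O(r^2\beta^r\log m)$ trials. Each uses $O(kr^3\log^3n)$ bits for Lemma 4.2 and $O(k\log m)$ bits for the error counts. ∎

## 5 A matching negative result

We now prove Theorem 2.3. We embed disjointness on a universe of size nearly $\beta^d$, representing each element of the universe by an accurate halfspace. The following definition records what the embedding must satisfy.

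**Definition 5.1.** Let $t\le L$. A *$(t,L,N)$-gadget* consists of a finite multiset $B$ and finite sets $Q_0,Q_1,\dots,Q_N$ of strict homogeneous inequalities such that:

1. For each $j\in[N]$, some point $w_j$ violates at most $t$ members of $B$ and satisfies $Q_i$ for every $i\in\{0,\dots,N\}\setminus\{j\}$.
2. Every point that satisfies all of $Q_0,\dots,Q_N$ violates more than $L$ members of $B$.

**Lemma 5.2.** Suppose that $\mathbb R^r$ contains a $(t,L,N)$-gadget with $n_0$ inequalities in total, and that $N$ exceeds an absolute constant. Then there is a domain in $\mathbb R^d$ of size at most $n_0$ on which the following holds, with $m=k(L+1)n_0$. Finding a halfspace with at most $L$ errors under the promise $\mathit{OPT}\le t$ costs $\Omega(N+kN/\log N)$ bits. So does distinguishing $\mathit{OPT}\le t$ from $\mathit{OPT}>L$.

*Proof.* Given $X_i\subseteq[N]$, player $i$ takes $L+1$ copies of each inequality in $Q_j$, for every $j\in[N]\setminus X_i$. Player 1 also takes $B$ and $L+1$ copies of $Q_0$. If $j\in\bigcap_iX_i$, then $w_j$ shows that $\mathit{OPT}\le t$. If the intersection is empty, then every $Q_j$ is held by someone, and $\mathit{OPT}>L$. This reduces disjointness to the distinguishing problem.

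For the search problem, observe that a halfspace with at most $L$ errors satisfies every $Q_j$ that someone holds. By property 2 it violates some $Q_j$, and any such $j$ lies in $\bigcap_iX_i$. The parties run the learner, and the center stops it if it exceeds its cost. If the output violates some $Q_j$ with $j\ge1$, the center asks every player whether $j\in X_i$. It declares an intersection only if all of them confirm. This solves disjointness with $O(k\log N)$ additional bits.

When $k=\Omega(\log N)$, Theorem 3.1 gives the bound $\Omega(kN)$. For any $k$, leaving all but two players without examples gives $\Omega(N)$. Together these imply the lemma. ∎

To build a gadget, we first choose the error patterns of the points $w_j$. A pattern is a vector of $M$ error counts. We need many patterns of total $t$, few of which are dominated by any one pattern of total $\lfloor\alpha t\rfloor$. This is where $\beta$ enters.

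**Lemma 5.3.** Let $d\ge2$, $1\le M\le d$ and $c\ge1$ be integers. Put $t=\lceil2d^2\beta\rceil$, $L=\lfloor\alpha t\rfloor$ and
$$N=\left\lfloor\frac{\beta^M}{4\alpha t\,(L+1)^{M/c}}\right\rfloor.$$
There are $e^1,\dots,e^N\in\mathbb N^M$ with $|e^j|=t$ such that, for every $F\in\mathbb N^M$ with $|F|=L$, the set $J(F)=\{j:e^j\le F\}$ has at most $c$ elements.

*Proof.* Let $\varepsilon=\alpha-1$ and $K=L-t\le\varepsilon t$. For $q\in[M]$, let $\mathcal E_q$ be the set of $e\in\mathbb N^M$ with $|e|=t$ and exactly $q$ nonzero coordinates. Then
$$|\mathcal E_q|=\binom Mq\binom{t-1}{q-1}=\frac qt\binom Mq\binom tq.$$

We claim that a fixed $F$ dominates at most $\binom{K+q}{q}$ members of $\mathcal E_q$. Given $e\le F$ with support $i_1<\dots<i_q$, set
$$y_a=\sum_{i\le i_a}(F_i-e_i),\qquad a=1,\dots,q.$$
Then $0\le y_1\le\dots\le y_q\le K$, and there are $\binom{K+q}{q}$ such sequences. The sequence determines $e$. Indeed, with $i_0=y_0=0$,
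$$y_a-y_{a-1}=F_{i_{a-1}+1}+\dots+F_{i_a}-e_{i_a},\qquad 1\le e_{i_a}\le F_{i_a}.$$
Thus $i_a$ is the least $i$ for which $F_{i_{a-1}+1}+\dots+F_i>y_a-y_{a-1}$, and the displayed equation then gives $e_{i_a}$. This proves the claim.

Both $t$ and $\varepsilon t$ are at least $2d^2$, so
$$\frac{\binom tq}{\binom{K+q}{q}}\ge\left(\frac{t-d}{\varepsilon t+d}\right)^q\ge\varepsilon^{-q}\left(1-\frac1d\right)^q\ge\frac{\varepsilon^{-q}}4.$$
Since $\beta=1+1/\varepsilon$, we have
$$\sum_{q=1}^Mq\binom Mq\varepsilon^{-q}=\frac{M\beta^{M-1}}{\varepsilon}=\frac{M\beta^M}{\alpha}.$$
Fix $q$ whose summand is at least $\beta^M/\alpha$. A uniformly random member of $\mathcal E_q$ is then dominated by any given $F$ with probability at most $\pi:=4\alpha t\beta^{-M}$.

Draw $e^1,\dots,e^N$ independently and uniformly from $\mathcal E_q$. There are at most $(L+1)^M$ choices of $F$, and $N\pi\le(L+1)^{-M/c}$. The probability that some $J(F)$ has more than $c$ elements is therefore at most
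$$(L+1)^M\,\frac{(N\pi)^{c+1}}{(c+1)!}<1.\qquad∎$$

We next realize these patterns geometrically. We use $M$ coordinates to record error counts on a rapidly growing scale. Another $c$ coordinates separate the few patterns that lie below a common $F$.

**Lemma 5.4.** Vectors as in Lemma 5.3 yield a $(t,L,N)$-gadget in $\mathbb R^{M+c}$ with at most $M(L+1)+1+c(L+1)^M$ inequalities.

*Proof.* Write $w=(s,v)$, where $s\in\mathbb R^M$ and $v=(v_0,\dots,v_{c-1})$. Let $v^j=(1,j,\dots,j^{c-1})$. Any $c$ or fewer of these vectors are linearly independent. So for each $F$ with $|F|=L$, there are linear functionals $\lambda_{F,j}$, $j\in J(F)$, with $\lambda_{F,j}(v^i)=1[i=j]$ for $i\in J(F)$. Define
$$g_{F,j}=(2M+1)\Big(\sum_{i\in J(F)}\lambda_{F,i}-|J(F)|\,\lambda_{F,j}\Big).$$
Then
$$\sum_{j\in J(F)}g_{F,j}=0,\qquad g_{F,j}(v^i)=2M+1\quad\text{for }i\in J(F)\setminus\{j\}.\tag{2}$$
Choose $\Lambda>2M$ so large that $\Lambda-2M+g_{F,j}(v^i)>0$ for all $F$, all $j\in J(F)$ and all $i\in[N]$. Let
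$$w_j=\big(\Lambda^{e^j_1},\dots,\Lambda^{e^j_M},\,v^j\big),\qquad\sigma_F(w)=\sum_{i=1}^M\Lambda^{-F_i}s_i-2Mv_0.$$
The gadget consists of the following inequalities.

- $B$ contains $s_i<2\Lambda^\ell v_0$ for each $i\in[M]$ and $0\le\ell\le L$.
- $Q_0$ contains $v_0>0$, and contains $\sigma_F(w)>0$ for each $F$ with $J(F)=\emptyset$.
- For $j\ge1$, $Q_j$ contains $\sigma_F(w)+g_{F,j}(v)>0$ for each $F$ with $j\in J(F)$.

Each $F$ contributes at most $c$ inequalities, which gives the stated count.

*Property 1.* The point $w_j$ violates the member $(i,\ell)$ of $B$ exactly when $\ell<e^j_i$, so it violates $t$ members. For every $F$ we have $\sigma_F(w_j)\ge-2M$. If $j\notin J(F)$, then $e^j_i>F_i$ for some $i$, and so $\sigma_F(w_j)\ge\Lambda-2M>0$. In particular, $w_j$ satisfies $Q_0$.

Now consider the inequality that $F$ contributes to $Q_{j'}$, where $j'\in[N]\setminus\{j\}$. If $j\in J(F)$, then $w_j$ satisfies it by (2). If $j\notin J(F)$, then $w_j$ satisfies it by the choice of $\Lambda$.

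*Property 2.* Suppose that $w$ satisfies $Q_0,\dots,Q_N$ and violates at most $L$ members of $B$. Normalize so that $v_0=1$. Let $f_i$ be the number of violated members of $B$ that involve $s_i$. These are the ones with the smallest $\ell$, so $s_i<2\Lambda^{f_i}$. Choose $F\ge f$ with $|F|=L$. Then $\sigma_F(w)<0$.

If $J(F)$ is empty, this contradicts $Q_0$. Otherwise, summing the inequalities contributed by $F$ and using (2) gives $|J(F)|\,\sigma_F(w)>0$, again a contradiction. ∎

*Proof of Theorem 2.3.* Take $C\ge2$, so that $\alpha\le d$ and $\alpha\ln d\le d$. Let
$$\Delta=\sqrt{\alpha d\ln d},\qquad c=\lceil\Delta\rceil,\qquad M=d+1-c.$$
Lemmas 5.3 and 5.4 give a $(t,L,N)$-gadget in $\mathbb R^{d+1}$. Both $4\alpha t$ and $L+1$ are at most $12d^3\beta$. Hence the domain and sample size in Lemma 5.2, with $k=2$, satisfy $\log n,\log m=O(d\log(d\beta))$.

Since $\ln\beta\ge1/\alpha$, we have $\log_\beta(12d^3\beta)=O(\alpha\ln d)$. Therefore
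$$\log_\beta(N+1)\ge d+1-c-\Big(1+\frac dc\Big)\,O(\alpha\ln d)\ge d-C'\Delta$$
for an absolute constant $C'$. Also $\beta^\Delta\ge e^{\Delta/\alpha}\ge d\ge2$, so for $C\ge C'$,
$$N+1\ge2^{C-C'}\beta^{d-C\Delta}.$$
The assumption on $\alpha$ says that $d-C\Delta\ge0$. For a sufficiently large absolute constant $C$, Lemma 5.2 therefore applies, and its bound $\Omega(N)$ is at least $\beta^{d-C\Delta}$. Finally, when $\mathit{OPT}\le t$, a successful $\alpha$-approximate proper learner makes at most $\lfloor\alpha t\rfloor=L$ errors. ∎

## 6 Exact learning in fixed dimension

We prove Theorem 2.5 by running Cover directly on the class of halfspaces. To apply Lemma 4.1, we need to bound the size of a minimal $\tau$-hard sample.

For a finite multiset of nonzero vectors in $\mathbb R^r$, call a generic point *optimal* if it violates the fewest inequalities. Call an inequality *exposed* if some optimal point violates it.

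**Lemma 6.1.** Let $r\ge3$, $\tau\ge1$ and $\eta=1+\frac12+\dots+\frac1\tau$. If $\mathit{OPT}\le\tau$, then at most $A_r:=\tau^{r-2}(8\eta+2r-5)$ inequalities are exposed.

*Proof.* Fix an optimal point $o$. Color the at most $\tau$ inequalities that it violates red, and the others blue. We use induction on $r$.

*The case $r=3$.* Choose a nonzero linear functional $\varphi$ with $\varphi(o)=0$. Every optimal cell of the arrangement is an open cone, so it meets one of the planes $\varphi=\pm1$. Fix one of these planes, and call the direction $o$ *down*. Each inequality defines a non-vertical line. A blue inequality is violated above its line, and a red one below its line. Let $X$ contain one point from each optimal cell that meets the plane.

For a blue line $\ell$ below $x\in X$, let $\delta(\ell,x)$ count the red lines meeting the closed vertical segment from $x$ down to $\ell$. Let $\delta(\ell)$ be the maximum over all such $x$. If $\ell$ is the $j$-th blue line below $x$, then moving from $x$ to just below $\ell$ repairs at least $j$ blue inequalities and breaks $\delta(\ell,x)$ red ones. Since $x$ is optimal, $\delta(\ell)\ge\delta(\ell,x)\ge j$. At most $\tau$ blue lines lie below $x$, so
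$$\sum_{\text{blue }\ell\text{ below }x}\frac1{\delta(\ell)}\le\eta.\tag{3}$$

Let $\Gamma$ be the set of points in or vertically below the convex hull of $X$. A red line $\rho$ meets $\Gamma$ in a compact segment, possibly empty or a single point. Each endpoint lies on or below a segment joining two points of $X$, not necessarily distinct. Let $X_\rho$ consist of these at most four points.

Suppose that $\rho$ is counted in $\delta(\ell,x)$. Then some point of $\rho\cap\Gamma$ is on or above $\ell$, and hence so is one of its endpoints. It follows that $\ell$ lies below a point of $X_\rho$.

Now let each blue line $\ell$ that lies below a point of $X$ charge $1/\delta(\ell)$ to each of the $\delta(\ell)$ red lines counted at a maximizing $x$. Each such blue line distributes one unit. By (3), each red line receives at most $4\eta$. So there are at most $4\tau\eta$ such blue lines. Accounting for both planes and for the red inequalities gives $\tau(8\eta+1)=A_3$.

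*The case $r>3$.* Let $a$ be a blue inequality violated by an optimal point $x$. Perturb $x$ within its cell so that the segment from $x$ to $o$ crosses distinct hyperplanes of the arrangement at distinct points. Let $\Pi$ be the first hyperplane crossed, at the point $y$. Suppose that $b$ blue and $b'$ red inequalities have boundary $\Pi$. Crossing $\Pi$ changes the number of violations by $b'-b$. Hence $b'\ge b$, and so $b'\ge1$.

Restrict all other inequalities to $\Pi$. The point $x$ has exactly $b$ more violations than $y$ has in the restricted system. Moreover, any generic point of the restricted system can be moved slightly to the side of $x$, at a cost of exactly $b$ violations. Hence $y$ is optimal for the restricted system, and has at most $\tau$ violations. So either $a$ has boundary $\Pi$, or it is exposed in the restricted system.

At most $\tau$ hyperplanes $\Pi$ arise in this way, and together they are the boundaries of at most $\tau$ blue inequalities. The number of exposed inequalities is therefore at most $2\tau+\tau A_{r-1}\le A_r$. ∎

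*Proof of Theorem 2.5.*

**Upper bound.** Let $W$ be the set of restrictions of halfspaces to $U$, so that $|W|\le(n+1)^{d+1}$. A minimal $\tau$-hard sample has $\mathit{OPT}=\tau$. Each of its examples is exposed, because deleting it lowers $\mathit{OPT}$. By Lemma 6.1, the hypothesis of Lemma 4.1 holds with $N=O_d(\tau^{d-1}\log(2\tau))$.

Use doubling and then binary search to find the least $\tau$ for which Cover returns a candidate. This value is $\mathit{OPT}+1$, and the candidate is optimal. There are $O(\log(\mathit{OPT}+2))$ calls, all with parameter at most $2(\mathit{OPT}+1)$. Lemma 4.1 gives the stated cost.

**Lower bound.** We construct a $(T,T,N)$-gadget in the variables $(u_0,u)\in\mathbb R\times\mathbb R^d$. It is indexed by the $N$ vectors $e\in\mathbb N^d$ with $|e|=T$. The points
$$p_e=\big(\sqrt{T+1-e_1},\dots,\sqrt{T+1-e_d}\big)$$
are distinct, and all have squared norm $\theta=d(T+1)-T$. Let $B$ contain $u_i>\sqrt j\,u_0$ for $i\in[d]$ and $j\in[T+1]$. Let $Q_0=\{u_0>0\}$ and $Q_e=\{\langle p_e,u\rangle<\theta u_0\}$.

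For small $\delta>0$, the point $(1,(1+\delta)p_e)$ violates at most $T$ members of $B$. It satisfies $Q_0$, and it satisfies $Q_{e'}$ for $e'\ne e$ because $\langle p_e,p_{e'}\rangle<\theta$.

Conversely, suppose that $(1,u)$ violates $f_i$ members of $B$ involving $u_i$, where $|f|\le T$. Choose $e\ge f$ with $|e|=T$. Then $u_i>\sqrt{T+1-e_i}$ for all $i$, so $\langle p_e,u\rangle>\theta$ and $Q_e$ is violated. Lemma 5.2 completes the proof. ∎

*Proof of Proposition 2.6.* Let $\kappa$ be the coVC dimension. Consider the hypergraph on $S$ whose edges are the non-realizable subsamples of size at most $\kappa$. Deleting a set of examples makes $S$ realizable exactly when that set meets every edge. So the cover number of this hypergraph is $\mathit{OPT}$.

By a theorem of Bollobás (1965), a hypergraph with edges of size at most $\kappa$ and cover number at least $\tau$ has at most $\binom{\kappa+\tau-1}{\kappa}\le\tau^\kappa$ edges that already force cover number at least $\tau$. Thus Lemma 4.1 applies with $N=\kappa\tau^\kappa$. By Sauer's lemma, $\mathcal H$ has $\mathrm{poly}(n)$ restrictions to $U$. Searching over $\tau$ as above proves the claim. ∎

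## 7 Directions for future research

**Deterministic approximation.** The protocol of Theorem 2.2 is randomized. Can the base $\beta$ be attained deterministically?

**Lower-order terms.** Theorems 2.2 and 2.3 leave a gap of $O(\sqrt{\alpha d\log d})$ in the exponent. Is the true cost $\beta^d$ up to polynomial factors? For fixed $d$ and $\alpha=1+\varepsilon$, Theorems 2.2 and 2.5 place the exponent of $1/\varepsilon$ between $d-1$ and $d+1$, and we do not know its value.

**Other classes.** Our approximation protocol relies on the geometry of halfspaces. Does every class of coVC dimension $\kappa$ have an $\alpha$-approximate proper learner of cost $\beta^{O(\kappa)}$, up to factors polynomial in $\kappa$, the VC dimension, $k$, $\log n$ and $\log m$?
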